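# Thresholding Caps the Sample Size: Sharp Bias and Run-Length Theory for Approximate Horseshoe MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalable horseshoe sampler of Johndrow, Orenstein and Bhattacharya ignores the likelihood for coefficients whose prior variance is below a threshold $\delta$. We determine its output when the sample size $N$ and the dimension $p$ grow. In sparse regression with an incoherent standardized design and a fixed global scale, the sampler selects variables as if the sample size were $N/(1+N\delta)$. We find its inclusion odds up to constant factors, with no condition on the smallest signal. All $p$ marginals are asymptotically correct if $N\delta\log p\to0$, while the worst-case total variation error tends to one if $N\delta\log p\to\infty$. A second theorem shows that the loss of signals occurs for every design and response, with all hyperparameters sampled, whenever the active set stays small. We also show that, with $s$ signals and the usual global scale, $p/s$ iterations are necessary and sufficient up to logarithms, even for the exact sampler.

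## 1. Introduction

Genetic association studies now have hundreds of thousands of subjects and of predictors, and they are made this large in order to detect small effects. A standard Bayesian model for such data is the horseshoe regression [4],

$$
z\sim \mathrm N(W\beta,\sigma^2I_N),\quad \beta_j\sim \mathrm N(0,\sigma^2\tau^2\lambda_j^2),\quad \lambda_j\sim \mathrm{Cauchy}_+(0,1),\quad \sigma^2\sim\mathrm{InvGamma}(\tfrac\omega2,\tfrac\omega2).
$$

Here $W$ is $N\times p$, and the global scale $\tau$ is either fixed or given a prior.

One step of the blocked Gibbs sampler costs $O(N^2p)$. Johndrow, Orenstein and Bhattacharya [8] reduced this cost by dropping from the linear algebra every column with $\tau^2\lambda_j^2\le\delta$. Their method is available in standard software [9]. On heuristic and numerical grounds they suggested $\delta=10^{-4}$, and they reported that neither the threshold nor the run length needs to change much with the size of the problem.

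Existing theory does not decide whether this is so. The one-step error bound of [8] is of order $\sqrt{\delta N}\,\|W\|\|z\|$. For standardized data it is informative only if $\delta\ll1/(N^2p)$, even before division by an unknown spectral gap. General perturbation bounds [16] also involve the relaxation time, and the refinement in [12] assumes strong spatial mixing. Geometric ergodicity of exact horseshoe samplers is known [1, 2, 8], but without useful rates in $N$ and $p$. Nishimura and Suchard [14] observed numerically that discarding small scales can give a poor matrix approximation. High-dimensional sampling guarantees such as [11] concern other algorithms and spike-and-slab priors.

Here we identify the distribution that the thresholded sampler produces. The posterior includes a coefficient once its size exceeds about $\sigma\sqrt{2N^{-1}\log(p/s)}$. The sampler includes it only beyond

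$$
\sigma\sqrt{2\,(N^{-1}+\delta)\log(p/s)} .
$$

For variable selection, therefore, the sampler never uses more than $1/\delta$ observations. On the other hand, $\delta\ll1/(N\log p)$ gives correct marginals with an active set of nearly the size of the true model. To our knowledge, this is the first determination of the scale of $\delta$ at which the algorithm works.

The bias comes from the way the chain moves between modes. A borderline coefficient has a null mode and a signal mode, and the approximation is accurate within each. The weights of the modes, however, are set by rare crossings between them. A signal is dropped as soon as its prior variance dips below $\delta$, because the data can then no longer pull it back.

Our proofs compute the crossing rates. They use regeneration [15] and the flux identities of metastability theory [3]. A random affine recursion of the type studied in [10] controls the interaction between coordinates.

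## 2. Algorithms

We use $\tau$ and $\lambda_j$ in place of the precisions $\xi=\tau^{-2}$ and $\eta_j=\lambda_j^{-2}$ of [8]. For $S\subset\{1,\dots,p\}$ let $M_S=I_N+\tau^2\sum_{j\in S}\lambda_j^2W_jW_j'$. One iteration of the approximate algorithm has four steps.

1. With $U_j=\beta_j/(\sigma\tau)$, draw the $\eta_j$ independently from the densities proportional to $e^{-U_j^2\eta/2}/(1+\eta)$.
2. Propose $\tau'=\tau e^{H/2}$ with $H\sim \mathrm N(0,h^2)$, and form the active set $S$. Accept or reject $\tau'$ using the marginal likelihood built from $M_S$.
3. Draw $\sigma^2\sim\mathrm{InvGamma}\big((N+\omega)/2,\ (\omega+z'M_S^{-1}z)/2\big)$.
4. For $j\notin S$ set $\beta_j=\sigma\tau\lambda_jZ_j$, with fresh standard normals $Z_j$. Then draw $\beta_S$ from its exact full conditional.

Step 4 is the Gaussian update of [8] written in two blocks. We allow any active set satisfying

$$
\{j:(\tau\wedge\tau')^2\lambda_j^2>\delta\}\subset S\subset\{j:(\tau\vee\tau')^2\lambda_j^2>\delta\}. \tag{1}
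$$

The definition in [8] gives the smaller set, and the error bound there uses the larger one. Taking $h=0$ fixes $\tau$, and taking $\delta=0$ gives the exact algorithm.

We also consider a *reduced algorithm*, which draws $\beta_S$ in Step 4 as though $\beta_{S^c}=0$. It never reads an inactive column. When $|S|\le N$, its cost per step is $O(p+N|S|^2)$ instead of $O(Np+N|S|^2)$.

## 3. Theoretical results

Proofs that do not follow their statements are in the appendix.

### 3.1 Arbitrary data

Let $\bar P_T(A)$ be the expected fraction of the first $T$ iterations at which the event $A$ occurs.

**Theorem 3.1.** *Let $0\le h\le3$. There is a universal constant $C$ such that the following hold for every $W$, $z$, starting state, index $j$, and $\delta,B>0$.*

1. *For every $\tau_0>0$ and $T\geq 1$,*
$$
\bar P_T\big(j\in S,\ |\beta_j|\le B\sigma\big)\le Ce^{B^2/(2\delta)}\Big\{\frac{\tau_0}{\sqrt\delta}+\bar P_T(\tau>\tau_0)+\frac1T\Big\}.
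$$
2. *Suppose $p\ge2$, $\max_i\|W_i\|^2\le N$, and $\tau$ is restricted to $(0,p]$. For every $K\ge1$, as $T\to\infty$,*
$$
\bar P_T\big(j\in S,\ |\beta_j|\le B\sigma\big)\le Ce^{B^2/(2\delta)}\log(Np)\Big\{\frac Kp+\bar P_T(|S|>K)\Big\}+o(1).
$$

Inactive coefficients are symmetric about zero, so $\bar P_T(0<\beta_j\le B\sigma)$ exceeds $1/2$ by at most these bounds.

Suppose, for example, that $K\le\sqrt p$, that $N$ is polynomial in $p$, and that $|S|>K$ for at most a fraction $K/p$ of the time. Then the second bound vanishes for $B^2\le2(1-\epsilon)\delta\log(p/K)$. No data set can make the sampler concentrate at a nonzero value in that range. Part 1 does not use the likelihood, so it also applies to the same thresholding scheme in other regression models.

### 3.2 The effective sample size

Suppose now that $z=W\beta^*+\sigma_*e$ with $e\sim\mathrm N(0,I_N)$, and that $\beta^*$ has at most $s\ge1$ nonzero entries. Put

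$$
L=\log p,\quad a=\sqrt N\tau,\quad d=N\delta,\quad k=s+pa,\quad X=W/\sqrt N,
$$

$$
\tilde\beta=\sqrt N\beta/\sigma_*,\qquad \theta^*=\sqrt N\beta^*/\sigma_*,\qquad x_j=\theta_j^*+X_j'e .
$$

Thus $x_j\sim\mathrm N(\theta^*_j,1)$ is the $z$-score of predictor $j$ when the other coefficients are known. The usual calibration is $a=s/p$ [17].

**Assumption 3.2.** The numbers $\sigma_*$, $\omega$ and $D\ge1$ are fixed, and $p\to\infty$.

1. $\|X_j\|=1$ and $|X_i'X_j|\le\mu$ for $i\neq j$, where $\mu\ge N^{-1/2}$ and $\mu kL^{30}\le1$.
2. $\tau$ is not updated, $p^{-D}\le a\le p^{-1/D}$, $0\le d\le D$, and $N,\|\theta^*\|_\infty\le p^D$.
3. The chain starts just after Step 1. All $\lambda_j\ge1$, with equality for all but $k$ indices, and $a\lambda_j\ge|\theta_j^*|/\sqrt L$ whenever $|\theta^*_j|>L$.
4. The run length satisfies $L^{20}/a\le T\le p^{2D}$.

A normalized Gaussian design satisfies the first condition with high probability when $N\ge Ck^2L^{61}$, so $p\gg N$ is allowed. We have not optimized the logarithms. The start may depend on the data. With probability tending to one, $\lambda_j^2=1+\hat\beta_j^2/\tau^2$ is admissible when $\hat\beta$ is the thresholded Lasso [13].

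Let $f$ be the density of $a\lambda Z$, where $\lambda$ is half-Cauchy and $Z$ is standard normal. Let $\Pi_j$ be the posterior law of $\tilde\beta_j$. Define

$$
\mathcal O(x,d)=a\Big(d+\frac1{1+x^2}\Big)\exp\Big\{\frac{x^2}{2(1+d)}\Big\}. \tag{2}
$$

Under Assumption 3.2, the constants $c$ and $C$, and those implicit in $\asymp$, depend only on $D,\sigma_*,\omega$.

**Theorem 3.3.** *Under Assumption 3.2, the following hold on a set of data whose probability tends to one.*

1. *There are weights $q_j$ with $q_j/(1-q_j)\asymp\mathcal O(x_j,d)$ such that the laws $\nu_j=(1-q_j)f+q_j\mathrm N(x_j,1)$ satisfy*
$$
\max_j\sup_{|\varphi|\le1}\mathbf E\Big|\frac1T\sum_{t<T}\varphi(\tilde\beta_{j,t})-\nu_j\varphi\Big|\to0 .
$$
2. *Uniformly in $j$, the posterior $\Pi_j$ is within $o(1)$ in total variation of the same mixture with odds $(2/\pi)\mathcal O(x_j,0)$.*
3. *If $N\delta\log p\to0$, then $\max_j\|\nu_j-\Pi_j\|_{TV}\to0$.*
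4. *If $N\delta\log p\to\infty$, there is a deterministic interval $I$ of length $cd\sqrt L$ such that $\|\nu_j-\Pi_j\|_{TV}\to1$ uniformly over $j$ with $|x_j|\in I$. If $\lceil L\rceil$ entries of $\theta^*$ equal the midpoint of $I$, such a $j$ exists with probability tending to one.*

*All four statements also hold for the reduced algorithm.*

**Corollary 3.4.** *Let $B_\delta=\sigma_*\sqrt{2(N^{-1}+\delta)\log(1/a)}$ and fix $\epsilon>0$. For any deterministic sequence of indices $j$, in probability,*

$$
q_j\to0\ \text{ if }\ |\beta^*_j|\le(1-\epsilon)B_\delta,\qquad q_j\to1\ \text{ if }\ |\beta_j^*|\ge(1+\epsilon)B_\delta .
$$

*If $(1+\epsilon)B_0\le|\beta_j^*|\le(1-\epsilon)B_\delta$, the equal-tailed 95% posterior interval has coverage tending to $0.95$. The interval computed from the sampler has coverage tending to $0$.*

*Proof.* We have $x_j=\theta_j^*+O_P(1)$ and $\log(1/a)\asymp L$, so the limits of $q_j$ follow from (2). In the last case $\Pi_j$ is asymptotically $\mathrm N(x_j,1)$. The chain instead spends a fraction $1-o_P(1)$ of its time in $|\tilde\beta_j|\le1$, while $|\theta_j^*|\to\infty$. ∎

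Take $a=s/p$ and place all $s$ signals just below $B_\delta$. The sampler's marginal medians then have total squared error at least $(1-o_P(1))sB_\delta^2$. This is $1+N\delta$ times the asymptotic minimax risk for orthogonal designs [5].

### 3.3 Active set and run length

**Theorem 3.5.** *In the setting of Theorem 3.3, for either algorithm:*

1. *If $d>0$, then $\max_{t<T}|S_t|\le kL^{14}/(d\wedge1)$ with probability tending to one.*
2. *If $|\theta_j^*|\le L$ and $\lambda_j$ starts at $1$, then for every $n\le T$,*
$$
\mathbf P\big(\max_{t<n}|\tilde\beta_{j,t}|\ge1\big)\le CaL^5n+o(1).
$$

Part 2 includes the exact algorithm. It also includes signals whose posterior weight tends to one. Together with Theorem 3.3, it shows that the worst-case run length over admissible signals and starts is $1/a$, up to logarithms.

## 4. Analysis of approximation error and computational cost

**Choosing $\delta$.** The experiments of [8] use $N=1000$ and $p=10^4$. The table compares their reported agreement between exact and approximate posterior variances with the quantities in Theorem 3.3. It is only an illustration, since the theorem is asymptotic and fixes $\tau$.

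| $\delta$ | $N\delta\log p$ | $N/(1+N\delta)$ | correlation reported in [8] |
|---|---|---|---|
| $10^{-2}$ | 92 | 91 | 0.39 |
| $10^{-3}$ | 9.2 | 500 | 0.78 |
| $10^{-4}$ | 0.92 | 909 | 0.99 |
| $10^{-5}$ | 0.09 | 990 | 1.00 |

Agreement sets in where $N\delta\log p$ falls below one. At $N=500{,}000$, the same choice $\delta=10^{-4}$ gives $N/(1+N\delta)\approx9{,}800$. A dimension-dependent rule such as $\delta=1/p$ succeeds when $p\gg N\log p$, but it halves the sample size when $p=N$.

**Cost.** Take $a=s/p$, $\delta=1/(NL^2)$ and $T=\lceil L^{20}/a\rceil$. The reduced algorithm then has correct marginals and reads $O(sL^{16})$ columns per iteration. Over the whole run it reads $O(pL^{36})$ columns, which is a polylogarithmic number of passes through $W$. The original algorithm makes one full pass in each of its $T$ iterations.

## 5. Discussion

Thresholding is a valid way to compute horseshoe marginals in the regime studied here, provided $\delta$ is small relative to $1/(N\log p)$. A threshold that stays fixed as $N$ grows discards the small effects that large studies are designed to find.

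Theorem 3.1 covers correlated designs and a random global scale, but it is one-sided. The two-sided law needs incoherence, fixed $\tau$ and bounded $N\delta$, and it concerns marginals over polynomially long runs. In the critical range $N\delta\log p\asymp1$, it gives the odds only up to constants. The corresponding law under strong linkage disequilibrium remains open.

## Appendix A. Preliminaries

Throughout, $Z$ is standard normal and $E$ is an independent standard exponential variable.

**Lemma A.1.** *The draw in Step 1 can be written as a function of $(U,E)$ that is nondecreasing in $|U|$ and satisfies*

$$
\frac{U^2}{2E}\le\lambda^2\le\frac{U^2+2}{2E}. \tag{3}
$$

*If $U$ is Gaussian with any mean and standard deviation $g$, then*

$$
\mathbf E\lambda^{-1/2}\le\tfrac12g^{-1/2}+C. \tag{4}
$$

*Proof.* Put $m=U^2/2$. The reciprocal of the hazard rate of $\eta$ is $\int_0^\infty e^{-mu}\frac{1+\eta}{1+\eta+u}du$. So the hazard rate lies in $[m,m+1]$ and increases with $m$. Taking $E$ to be the cumulative hazard gives (3) and monotonicity.

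For (4) we follow the negative-moment argument of [8]. We have

$$
\mathbf E(\eta^{1/4}\mid U)\le \frac{C\,m^{-1/4}}{\log(1+1/m)},
$$

and the left side decreases in $m$. It is therefore at most $\epsilon|U|^{-1/2}+C_\epsilon$ for every $\epsilon>0$. Finally, $\mathbf E|U|^{-1/2}\le Cg^{-1/2}$. ∎

Let $A_\epsilon=(|Z|+\epsilon)/\sqrt{2E}$. Direct calculation gives $\mathbf EA_0=1$ and $\mathbf EA_0^{1/2}=\Gamma(3/4)^2/\sqrt\pi<0.85$. Hence, for small $\epsilon$,

$$
\mathbf EA_\epsilon\le1+2\epsilon,\qquad \mathbf EA_\epsilon^{1/2}\le0.9 . \tag{5}
$$

An inactive coordinate follows the *prior chain* $\lambda\mapsto U=\lambda Z\mapsto\lambda'$. This chain is monotone and preserves the half-Cauchy law. By (3)–(5), $V=\lambda^{1/2}+\lambda^{-1/2}$ satisfies $PV\le0.9V+C$, and the transition density is positive and continuous. Harris' theorem [7] therefore bounds the distance to stationarity after $n$ steps by $Ce^{-cn}V(\lambda)$.

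The mixture representation of $f$ gives

$$
f(\theta)\le \frac{Ca}{\theta^2},\qquad f(\theta)\sim\sqrt{\frac2{\pi^3}}\,\frac a{\theta^2}\ \ \text{as } |\theta|/a\to\infty,\qquad \int(|\theta|\wedge1)f\le CaL . \tag{6}
$$

## Appendix B. Proof of Theorem 3.1

### B.1 Part 1

Put $R=\sqrt\delta/\tau_0$. We may assume that $R$ exceeds a large constant. Drop the index $j$ and set $g_u=\tau_{u-1}^2e^{H_u^+}\lambda_u^2$. By (1), $j\in S_u$ implies $g_u>\delta$.

Condition on the history through a time $t$ at which

$$
\mathcal A_t=\{j\in S_t,\ |\beta_t|\le B\sigma_t,\ \tau_t\le\tau_0\}
$$

holds. By (3), $g_{t+1}\le\delta$ with probability at least $\frac12e^{-1}e^{-B^2/(2\delta)}$.

Fix a large constant $\bar\lambda$. If $j\notin S_u$ and $\lambda_u>\bar\lambda$, then (3) gives

$$
\log\frac{g_{u+1}}{g_u}\le H_{u+1}^++\log\frac{Z_u^2+2\bar\lambda^{-2}}{2E_{u+1}} .
$$

The right sides are i.i.d. and are stochastically largest for $h=3$. In that case their mean tends to $3/\sqrt{2\pi}-2\log2<0$ as $\bar\lambda\to\infty$. So, with probability at least $c$, all their partial sums are nonpositive. The coordinate then stays inactive up to and including the first time that $\lambda_u\le\bar\lambda$.

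From that time, compare the prior chain with a stationary copy conditioned to start above $\bar\lambda$. By monotonicity and a union bound, the probability that $e^{H_u^+/2}\lambda_u>R$ in the next $n$ steps is at most $Cn/R$. This is at most $1/2$ for $n=\lfloor cR\rfloor$.

Thus, with conditional probability at least $ce^{-B^2/(2\delta)}$, the next time $u$ with $j\in S_u$ satisfies $u>t+n$ or $\tau_{u-1}>\tau_0$. Call $t$ *good* if this and $\mathcal A_t$ both occur. Two successive good times are either more than $n$ apart or separated by a time at which $\tau>\tau_0$. Counting good times gives

$$
ce^{-B^2/(2\delta)}\sum_{t\le T}\mathbf P(\mathcal A_t)\le1+\frac Tn+\sum_{t\le T}\mathbf P(\tau_t>\tau_0).
$$

Adding the times with $\tau_t>\tau_0$ proves part 1.

### B.2 Part 2

Given the scales and $\sigma$, each $U_i$ drawn in Step 4 is Gaussian with variance at least $(\lambda_i^{-2}+N\tau^2)^{-1}$. By (4), $\mathbf E\lambda_{i,t}^{-1/2}\le C(Np^2)^{1/4}$ for all large $t$. For such $t$, $\min_i\lambda_{i,t}\ge(Np)^{-5}$ outside an event of probability $C/p$.

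Let $n=\lceil C\log(Np)\rceil$ and $R=p/(64Kn)$. The claim is trivial if $R<1$. Otherwise, start $p$ prior chains from the values $\lambda_{i,t-n}$, driven by the algorithm's own variables $Z$ and $E$. These chains are conditionally independent.

By monotonicity and geometric convergence, each exceeds $R$ at time $t$ with conditional probability at least $1/(4R)$. By Chernoff's bound, at least $8Kn$ of them do so, outside an event of total probability $C/p$.

Suppose $|S_u|\le K$ for $t-n\le u<t$. Then all but $Kn$ coordinates agree with their prior chains, so more than $K$ have $\lambda_{i,t}>R$. If also $\tau_{t-1}>\tau_0:=\sqrt\delta/R$ and $H_t\ge0$, then $|S_t|>K$. Since $H_t$ is independent of $\tau_{t-1}$ and of the prior chains,

$$
\mathbf P(\tau_{t-1}>\tau_0)\le \frac Cp+2\sum_{u=t-n}^t\mathbf P(|S_u|>K).
$$

Average over $t$ and apply part 1. ∎

## Appendix C. The chain for one coordinate

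We call a quantity *negligible* if it is $O(e^{-cL^2})$. A union of polynomially many negligible events is negligible. Put $\ell=L^4$. Estimates for the chain in this appendix are uniform over $|x|\le L^2$ and $0\le d\le D$.

### C.1 Regeneration

Write $v=a^2\lambda^2$ and $\theta=aU$. Set

$$
(\kappa,\gamma^2)=\begin{cases}\big(\frac v{1+v},\frac v{1+v}\big),&v>d,\\ (0,v),&v\le d.\end{cases}
$$

The *scalar chain* draws $\theta\sim\mathrm N(\kappa x,\gamma^2)$ and then draws the next value $v'$ by Step 1. By (3) and (4),

$$
\frac{\theta^2}{2E}\le v'\le\frac{\theta^2+2a^2}{2E},\qquad \mathbf E\big[(a^2/v')^{1/4}\mid v\big]\le\tfrac12(a^2/v)^{1/4}+C. \tag{7}
$$

The prior chain, with $\theta\sim\mathrm N(0,v)$, also satisfies (7). Its invariant density is $\rho(v)=a/\{\pi\sqrt v(a^2+v)\}$.

The *exact chain* is the case $d=0$. It has an unnormalized invariant measure $\pi_x$ with marginal densities $f(\theta)e^{x\theta-\theta^2/2}$ and $\rho(v)\Lambda(v)$, where

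$$
\Lambda(v)=(1+v)^{-1/2}\exp\Big\{\frac{x^2v}{2(1+v)}\Big\}.
$$

Let $\bar x=|x|\vee(D+1)$, $b_0=a$, $b_1=\bar x$, and $\mathcal C_i=\{b_i/4\le|\theta|\le2b_i\}$. Given $\theta$, the density of $v'$ is proportional to $e^{-\theta^2/(2v)}/\{v(a^2+v)\}$, whose integral is at most $2/\theta^2$. For $\theta\in\mathcal C_i$, this density dominates $c_*=1/2000$ times the uniform density on $[b_i^2,2b_i^2]$.

Following [15], we say that the chain visits the atom $\alpha_i$ when $v'$ is drawn from this uniform component. The prior chain is given only the atom $\alpha_0$.

An *excursion* runs from one visit to an atom until the next. For an excursion from $\alpha_i$, let $r_i$ be the probability that it ends at the other atom. Let $G_i$ be its expected occupation measure, with total mass $|G_i|$.

For the exact chain, the regenerative representation of the invariant measure and (6) give

$$
\begin{gathered}
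\pi_x=\pi_x(\alpha_0)G_0+\pi_x(\alpha_1)G_1,\qquad \pi_x(\alpha_0)r_0=\pi_x(\alpha_1)r_1,\\
\pi_x(\alpha_0)\asymp1,\qquad \pi_x(\alpha_1)\asymp a\bar x^{-2}e^{x^2/2}.
\end{gathered} \tag{8}
$$

For the prior chain, the occupation measure is $g_0$ times the prior, where $g_0=1/\rho(\alpha_0)$ is a universal constant.

Let $T_A$ be the first time $t\ge1$ in a set $A$. Passages between disjoint sets $A$ and $A'$ alternate in direction. Hence the invariant measure $\pi$ of the exact or prior chain satisfies

$$
\int_A\mathbf P_y(T_{A'}<T_A)\,\pi(dy)=\int_{A'}\mathbf P_y(T_A<T_{A'})\,\pi(dy). \tag{9}
$$

The level separating the two modes is $w=d\vee(c_0/\bar x^2)$, where $c_0$ is a small constant chosen below.

**Lemma C.1.**

1. *From $v_0\ge w/2$, the exact chain has probability at least $c$ of reaching $\alpha_1$ within $CL$ steps and before $T_{(0,w]}$. The same holds for the scalar chain from $v_0>w$.*
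2. *From $e^{-L^2}\le v_0\le w$, the scalar chain has $\mathbf P(T_{\alpha_0}<T_{(w,\infty)})\ge c$. The same holds for the prior chain from $w<v_0\le1.1w$. This constant does not depend on $c_0$.*
3. *From $v_0\ge a^2$, the scalar chain avoids both atoms for $n\ge\ell$ steps with probability at most $e^{-c\sqrt n}$.*

*Proof.* (1) Fix a large constant $Y$ and put $y=\kappa x^2$. If $x^2\le2Y+(D+1)^2$, or if $\kappa\ge1/2$, then $\theta\in\mathcal C_1$ with probability at least $c$, which suffices.

Otherwise $\bar x=|x|$ and $\kappa\ge cw$. Require $|\theta|\ge\sqrt\kappa$ and $E$ small in (7). With probability at least $c$, this gives $v_1>w$ and $y_1\ge Y$.

While $\kappa<1/2$, we have $|\theta|\ge\kappa|x|/2$ and $E\le\sqrt y$ outside an event of probability $2e^{-y/8}+e^{-\sqrt y}$. Then

$$
v'\ge\kappa\sqrt y/8\ge2v .
$$

So $y$ grows geometrically, the failure probabilities sum to at most $1/2$, and $\kappa\ge1/2$ after $O(\log L)$ steps. The scalar and exact kernels agree above $w$, which gives the second claim.

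(2) Let $\zeta=T_{(w,\infty)}$. Before time $\zeta$ we have $|\theta|\le\sqrt v(|Z|+\sqrt{c_0})$. Hence (5) and (7) give

$$
\mathbf E(v'^{1/4}\mid v)\le0.9v^{1/4}+2\sqrt a .
$$

Let $R\ge L$, $v_0\ge e^{-R}$ and $n=\lceil CR\rceil$. Iterating this inequality and the one in (7), and applying Markov's inequality, gives

$$
\mathbf P\big(\zeta>n,\ v_n\notin[a^2/C,\,Ca^2]\big)\le0.01 . \tag{10}
$$

For $R=L^2$, optional stopping gives

$$
\mathbf P(\zeta\le n)\le\frac{0.9v_0^{1/4}+2n\sqrt a}{w^{1/4}}\le0.93 .
$$

From $[a^2/C,Ca^2]$, the next state is $\alpha_0$ with probability at least $c$.

(3) By part 1 and (10), from any $v\ge e^{-R}$ an atom is reached within $CR$ steps with probability at least $c$. By (7), $\mathbf P(v_t<e^{-R})\le Ca^{-1/2}e^{-R/4}$ for every $t$. Take $R=\sqrt n$ and divide time into blocks of length $CR$. ∎

### C.2 Crossing rates

**Proposition C.2.**

1. *$r_0\asymp a/\sqrt w$.*
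2. *$r_1\le Cw^{-3/2}\exp\{-x^2/(2(1+d))\}$. A matching lower bound holds if $|x|\le L^{3/4}$.*
3. *If $d\le c_0/\bar x^2$, then $r_i(d)=\{1+O(\bar x\sqrt d)\}\,r_i(0)$ for $i=0,1$.*
4. *As measures in $\theta$, $\|G_0-g_0f\|_{TV}\to0$. If $|x|\ge L^{1/4}$, then $\|G_1-c_*^{-1}\mathrm N(x,1)\|_{TV}\to0$.*

*Proof.* A noncentral chi-square law is a Poisson mixture of central ones. This gives

$$
\big\|\,\mathrm{law}\,|\mathrm N(\tfrac{vx}{1+v},\tfrac v{1+v})|-\mathrm{law}\,|\mathrm N(0,v)|\,\big\|_{TV}\le C\bar x^2v. \tag{11}
$$

The next value of $v$ and the visits to atoms depend on $\theta$ only through $|\theta|$.

(1) Apply (9) to the prior chain and the sets $\alpha_0$ and $(w,\infty)$. By Lemma C.1(2), its excursion exceeds $w$ with probability between $c\rho((w,1.1w])$ and $C\rho((w,\infty))$. Both bounds are of order $a/\sqrt w$.

Couple the scalar and prior chains using (11). They separate before exceeding $w$ or returning to $\alpha_0$ with probability at most

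$$
C\int_d^w\bar x^2v\rho(v)\,dv\le Cc_0a/\sqrt w .
$$

The integral is zero if $w=d$. For small $c_0$, the scalar excursion therefore exceeds $w$ with probability of order $a/\sqrt w$. It must do so to reach $\alpha_1$, and Lemma C.1(1) gives the matching lower bound.

(2) Let $r_*=\mathbf P_{\alpha_1}(T_{(0,w]}<T_{\alpha_1})$. This is the same for the scalar and exact chains. By Lemma C.1(2) and (3), together with (7),

$$
cr_*-O(e^{-cL^2})\le r_1\le r_* .
$$

By (9), applied to the exact chain,

$$
\pi_x(\alpha_1)r_*=\int_0^w\rho(v)\Lambda(v)\,\mathbf P_v(T_{\alpha_1}<T_{(0,w]})\,dv .
$$

Restrict the integral to $[w-c_0/(2\bar x^2),w]$ and use Lemma C.1(1). This gives the lower bound $ca\bar x^{-2}w^{-3/2}\Lambda(w)$.

For the upper bound, (7) shows that the probability in the integral is at most

$$
\mathbf P_v(v_1>w)\le1\wedge\frac{v+v^2x^2+2a^2}{2w}\le C\{1\wedge\bar x^2(v+a^2)\}.
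$$

Also $\Lambda(v)\le C\Lambda(w)e^{-c\bar x^2(w-v)}$. With $y=\bar x^2w\ge c_0$, the integral is at most

$$
Ca\bar x\Lambda(w)\int_0^y(u^{-3/2}\wedge u^{-1/2})e^{-c(y-u)}du\le Ca\bar x^{-2}w^{-3/2}\Lambda(w).
$$

By (8), $r_*\asymp w^{-3/2}\exp\{-x^2/(2(1+w))\}$. Since $x^2(w-d)\le c_0$, we may replace $w$ by $d$ in the exponent. For $|x|\le L^{3/4}$, this dominates the negligible error.

(3) Couple the scalar and exact excursions. By (8) and (11), they separate with probability at most

$$
\frac C{\pi_x(\alpha_i)}\int_0^d\bar x^2v\rho(v)\Lambda(v)\,dv\le\frac{Ca\bar x^2\sqrt d}{\pi_x(\alpha_i)} .
$$

By (8) and part 1, $\pi_x(\alpha_i)r_i(0)\asymp a\bar x$ for both $i$.

(4) The signed laws of $\theta$ under the scalar and prior chains differ by at most $C(1\wedge\bar x\sqrt v)$. Their excursions from $\alpha_0$ can therefore be coupled to agree outside an event of probability $CaL^3$. This event contributes $o(1)$ to the scalar occupation measure, by Lemma C.1(3). It also contributes $o(1)$ to the prior one, because the prior excursion length has a fixed integrable law.

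Now let $|x|\ge L^{1/4}$. If $v\ge|x|^{3/2}$, the law of $\theta$ is within $C|x|^{-1/2}$ of $\mathrm N(x,1)$. By (7), $v'\ge|x|^{3/2}$ outside an event of probability $Ce^{-c\sqrt{|x|}}=o(\ell^{-2})$. With Lemma C.1(3), this gives $G_1=|G_1|\{\mathrm N(x,1)+o(1)\}$. An excursion ends exactly once, so $c_*G_1(\mathcal C_0\cup\mathcal C_1)=1$. Hence $|G_1|\to1/c_*$. ∎

Define the law of $\theta$

$$
\nu_{x,d}=\frac{r_1G_0+r_0G_1}{r_1|G_0|+r_0|G_1|}.
$$

By (8), $\nu_{x,0}$ is the normalized $\theta$-marginal of $\pi_x$, which we denote by $\bar\pi_x$. Proposition C.2 gives a weight $q$ such that

$$
\|\nu_{x,d}-(1-q)f-q\mathrm N(x,1)\|_{TV}\to0,\qquad \frac q{1-q}\asymp\mathcal O(x,d). \tag{12}
$$

For $L^{1/4}\le|x|\le L^{3/4}$, take the odds to be $r_0/(c_*g_0r_1)$. In the other two ranges, take them to be $\mathcal O(x,d)$. For smaller $|x|$, both $\ell r_0/r_1$ and $\mathcal O(x,d)$ tend to zero. For larger $|x|$, both $r_0/r_1$ and $\mathcal O(x,d)$ tend to infinity.

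The next lemma is a version of the standard expansion of the scalar horseshoe posterior; see [17].

**Lemma C.3.** *Uniformly in $x\in\mathbb R$, $\bar\pi_x$ is within $o(1)$ of $(1-q)f+q\mathrm N(x,1)$ with odds $(2/\pi)\mathcal O(x,0)$.*

*Proof.* Let $|x|\le L^2$. On $|\theta|\le\sqrt a$, the measure $\pi_x$ is $(1+o(1))f$, and this set has $f$-mass $1-o(1)$. The set $\sqrt a<|\theta|\le1/\bar x$ has mass $O(\sqrt a)$. Beyond it, $f\le Ca\bar x^2$, so the remaining mass is $o(1)$ if $|x|\le L^{1/4}$.

If $|x|>L^{1/4}$, the remaining mass outside $|\theta-x|\le|x|/2$ is at most $Cax^2e^{3x^2/8}=o(\mathcal O(x,0))$. Inside this interval, (6) and dominated convergence give the measure $(2/\pi)\mathcal O(x,0)\{\mathrm N(x,1)+o(1)\}$.

For $|x|>L^2$, the whole mass outside the interval is at most $e^{3x^2/8}=o(\mathcal O(x,0))$, and the estimate inside is unchanged. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.5

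Fix data satisfying

$$
\|X'e\|_\infty\le2\sqrt L,\qquad \big|\|e\|^2-N\big|\le\sqrt{NL},\qquad \sum_{j:\theta^*_j=0}(1\wedge ae^{x_j^2/2})\le paL . \tag{13}
$$

This event has probability tending to one. The last condition follows from Markov's inequality and $\mathbf E(1\wedge ae^{Z^2/2})\le Ca\sqrt L$.

Put $y=z/\sigma_*$, $J=X'X-I$, $\varsigma=\sigma_*/\sigma$, $\theta=\varsigma\tilde\beta$ and $v_j=a^2\lambda_j^2$. Define $\kappa_j$ and $\gamma_j$ from $v_j$ as in Appendix C. Call $j$ *strong* if $|x_j|>L^2$ and *weak* otherwise. With $K=kL^{14}$, let

$$
\mathcal G=\Big\{v:\ \sum_j(v_j\wedge1)\le K,\quad v_j\ge\frac{x_j^2}{8L^2}\ \text{ for all strong }j\Big\}.
$$

### D.1 One step of the regression sampler

**Lemma D.1.** *If $v\in\mathcal G$, then $|\varsigma-1|\le L^{-11}$ outside a negligible event. Given such $v$ and $\varsigma$, Step 4 of either algorithm has the form*

$$
\theta_j=\varsigma\kappa_jx_j+\gamma_j\{Z_j+\epsilon_j+(FZ)_j\},\qquad \|\epsilon\|_\infty,\ \|F\|\le L^{-11}, \tag{14}
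$$

*where $Z\sim\mathrm N(0,I_p)$, and $\epsilon$ and $F$ are determined by $v$ and $\varsigma$.*

*Proof.* The mean of $\theta$ is $\varsigma m$, where $m_{S^c}=0$ and

$$
\{X_S'X_S+\mathrm{diag}(v_S^{-1})\}m_S=X_S'y .
$$

Equivalently, $m_j=\kappa_j\{x_j+(J(\theta^*-m))_j\}$ for all $j$. On $\mathcal G$ we have $(1-\kappa_j)|\theta_j^*|\le2L^2$, so

$$
\|\theta^*-m\|_1\le2sL^2+K\big(2\sqrt L+\mu\|\theta^*-m\|_1\big).
$$

Hence $\|\theta^*-m\|_1\le CK\sqrt L$ and $|m_j-\kappa_jx_j|\le\kappa_jL^{-15}$.

Next, $y'M_S^{-1}y=\|y-Xm\|^2+\sum_{j\in S}m_j^2/v_j$. Here $\|y-Xm\|=\|e\|+O(K\sqrt L)$, and the sum is at most $CKL^4$. Since $N\ge k^2L^{60}$, we get $y'M_S^{-1}y=N(1+O(L^{-15}))$. Chi-square concentration in Step 3 gives the bound on $\varsigma$.

Let $\Gamma=\mathrm{diag}(\gamma_j)$ and $\Xi=\Gamma J\Gamma$. Then $\|\Xi\|\le\mu\sum_j\gamma_j^2\le D\mu K$. The vector $\psi=\Gamma^{-1}(\theta-\varsigma m)$ can be written as

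$$
\psi_{S^c}=Z_{S^c},\qquad \psi_S=(I+\Xi_{SS})^{-1/2}Z_S-(I+\Xi_{SS})^{-1}\Xi_{SS^c}Z_{S^c}.
$$

The reduced algorithm omits the last term. In both cases $\psi=(I+F)Z$ with $\|F\|\le C\mu K$. ∎

Modify the chain by setting $\varsigma=1$, $\epsilon=0$ and $F=0$ whenever $v\notin\mathcal G$ or $|\varsigma-1|>L^{-11}$. Then (14) always holds. We analyze this chain, and show in D.2 that the modification is used before time $T$ only with negligible probability.

For weak $j$, compare the conditional density of $\theta_j$ in (14) with the scalar density for $x=x_j$. Their ratio is $1+O(L^{-8})$ on $|\theta_j-\kappa_jx_j|\le L\gamma_j$. Both give negligible mass to the complement. These facts survive averaging over the other coordinates, and Step 1 is the same in both chains.

Multiplying over $\ell$ steps, every event $A$ about the next $\ell$ steps of coordinate $j$ satisfies

$$
\mathbf P(A\mid\text{past})=\{1+O(L^{-4})\}\,\mathbf P_{\rm scalar}(A)+O(e^{-cL^2}). \tag{15}
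$$

At a visit to an atom, we apply this before revealing the regenerated $v_j$. By Lemma C.1(3), outside a negligible event, the initial segment and all excursions begun before $T$ have length at most $\ell$.

### D.2 The chain stays in $\mathcal G$

The start lies in $\mathcal G$. If $j$ is strong and $v_j\ge x_j^2/(8L^2)$, then $|\theta_j-x_j|\le|x_j|/2$ and $E\le L^2$ outside a negligible event. By (7), the bound on $v_j$ persists.

For weak $j$, use the variables $Z$ and $E$ that drive the chain to define

$$
u_{j,0}=2a,\qquad u_{j,t+1}=\frac{|Z_{j,t}|+L^{-1}}{\sqrt{2E_{j,t+1}}}\,u_{j,t}+a\big(2+E_{j,t+1}^{-1/2}\big).
$$

These processes are independent across $j$. Outside a negligible event, $\|FZ\|_\infty\le L^{-10}$ at all times before $T$. Then (7) and (14) give

$$
\sqrt{v_{j,t}}\le u_{j,t}\le L^{-4}\quad\Longrightarrow\quad\sqrt{v_{j,t+1}}\le u_{j,t+1}. \tag{16}
$$

Expand the recursion for $u_{j,t}$ as a sum. By (5), its most recent $CL$ terms have total mean at most $CaL$. The square root of the sum of the older terms has mean at most $C\sqrt a\,(0.9)^{CL}\le a$. Thus

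$$
\mathbf E(u_{j,t}\wedge1)\le CaL,\qquad \mathbf P(u_{j,t}>L^{-4})\le CaL^5. \tag{17}
$$

Now suppose $\theta_j^*=0$ and $\lambda_j$ starts at $1$. This excludes at most $2k$ indices. By (13) and Proposition C.2(2), $r_1\ge ce^{-x_j^2/2}$.

A window of $n_j=L^7e^{x_j^2/2}$ steps contains at least $L^3e^{x_j^2/2}/2$ successive excursions. By (15), every such window before $T$ contains a visit to $\alpha_0$, outside a negligible event. At that visit, $\sqrt{v_j}\le2a\le u_j$. Therefore (16) gives

$$
v_{j,t}\wedge1\le(u_{j,t}\wedge1)+\mathbf 1\Big\{\max_{(t-n_j)^+\le r\le t}u_{j,r}>L^{-4}\Big\}.
$$

The right sides are independent and lie in $[0,2]$. By (13) and (17), their means sum to at most

$$
CL^{12}\sum_{j:\theta_j^*=0}(1\wedge ae^{x_j^2/2})\le CkL^{13}.
$$

By Chernoff's bound, their sum exceeds $K/2$ with negligible probability. A union bound over $t<T$ shows that the chain stays in $\mathcal G$. By Lemma D.1, the modified and original chains agree outside a negligible event.

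Theorem 3.5 follows. Part 1 holds because $|S|(d\wedge1)\le\sum_j(v_j\wedge1)$. Part 2 follows from (14), (16), (17) and a union bound over $t<n$.

### D.3 Time averages

Fix a weak $j$ and $|\varphi|\le1$. Let $N_i$ count the visits to $\alpha_i$ before time $T$, so that $N_0+N_1\ge T/(3\ell)$. Truncate excursions at length $\ell$, which changes the path only on a negligible event.

By (15), an excursion from $\alpha_i$ changes atom with conditional probability $(1+o(1))r_i$, up to a negligible error. The sum of $\varphi(\theta_j)$ over that excursion has conditional mean $G_i\varphi+o(|G_i|)$.

The numbers of changes in the two directions differ by at most one. Orthogonality of martingale increments therefore gives

$$
N_0r_0'-N_1r_1'=O_P\big(\sqrt{T(r_0+r_1)}\big),\qquad r_i'=(1+o(1))r_i .
$$

Since $Tr_0\ge cL^{20}$,

$$
\frac{N_1}{N_0+N_1}=\frac{r_0'}{r_0'+r_1'}+O_P(L^{-6}).
$$

The same martingale bound gives

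$$
\sum_{t<T}\varphi(\theta_{j,t})=\sum_{i=0}^1N_i\{G_i\varphi+o(|G_i|)\}+O_P(\ell\sqrt T).
$$

Divide this by the corresponding identity for $\varphi=1$, and use $1\le|G_i|\le2\ell$. The time average equals $\nu_{x_j,d}\varphi+o_P(1)$, uniformly in $j$ and $\varphi$. It is bounded, so the convergence also holds in mean.

By (14), the conditional laws of $\theta_j$ and $\tilde\beta_j=\theta_j/\varsigma$ differ by $o(1)$. So $\varphi(\theta_j)-\varphi(\tilde\beta_j)$ is a bounded martingale difference plus $o(1)$, and the same limit holds for $\tilde\beta_j$.

For strong $j$, the law of $\tilde\beta_j$ given $v$ and $\varsigma$ is within $C|x_j|/v_j+o(1)$ of $\mathrm N(x_j,1)$. By (7) and D.2, $|x_j|/v_j\le8E/|x_j|$ after the first step. The time average is thus $\mathrm N(x_j,1)\varphi+o(1)$ in mean, and $\mathcal O(x_j,d)\to\infty$.

Together with (12), this proves part 1 of Theorem 3.3.

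### D.4 The posterior

We use the prior-mass argument of [6]. With $\Delta=\tilde\beta-\theta^*$, the log likelihood ratio against the truth is

$$
\mathcal L=\Big\{N\log\varsigma-\tfrac12(\varsigma^2-1)\|e\|^2\Big\}+\varsigma^2\Big\{\Delta'X'e-\tfrac12\|X\Delta\|^2\Big\}.
$$

Consider the set where $|\varsigma-1|\le N^{-1/2}$, $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le CkL$. Its prior mass is at least $e^{-CkL}$. Indeed, by (6), $\varsigma$ and each signal contribute at least $p^{-C}$. The nulls all lie in $[-1,1]$ with probability at least $e^{-Cpa}$, and Markov's inequality then bounds their $\ell_1$ norm.

On this set $\mathcal L\ge-CkL^{3/2}$. So the normalizing constant of the posterior is at least $e^{-CkL^{3/2}}$.

Let $K_1=kL^2$. Under the prior the $\theta_j$ are i.i.d. with density $f$. By (6) and Chernoff's bound, the event $\sum_j(|\theta_j|\wedge1)>K_1$ has prior mass at most $e^{-K_1/2}$. Since $e^{\mathcal L}$ has mean one over the data, its posterior mass tends to zero in probability.

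Off that event, put $u=\varsigma\|\Delta\|_1$. Outside a set of at most $2K_1$ coordinates, $\varsigma\Delta$ has $\ell_1$ norm at most $K_1$. Hence $u\le K_1+\sqrt{2K_1}\,\varsigma\|\Delta\|_2$. For $u\ge2K_1$,

$$
\varsigma^2\|X\Delta\|^2\ge\varsigma^2\|\Delta\|_2^2-\mu u^2\ge\frac{u^2}{16K_1}.
$$

By (13), the first brace in $\mathcal L$ is at most $-N(\varsigma-1)^2/4+CL$. Also

$$
\varsigma^2\Delta'X'e\le2\sqrt L\,\varsigma u\le \frac{u^2}{64K_1}+64K_1L\varsigma^2 .
$$

Combining these bounds gives, for every $u$,

$$
\mathcal L\le-\frac{N(\varsigma-1)^2}5-\frac{u^2}{64K_1}+CK_1L .
$$

Comparing with the normalizing constant, the posterior concentrates on $|\varsigma-1|\le L^{-20}$ and $\mu\|\Delta\|_1\le L^{-20}$.

Given $\varsigma$ and $\tilde\beta_{-j}$, the variable $\varsigma\tilde\beta_j$ has law $\bar\pi_{x'}$, where $x'=\varsigma\{x_j-(J\Delta)_j\}$. Apply Lemma C.3 and divide by $\varsigma$. On the concentration set, the two components are within $o(1)$ of $f$ and $\mathrm N(x_j,1)$.

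For weak $j$, $\mathcal O(x',0)/\mathcal O(x_j,0)\to1$. For strong $j$, both odds diverge. This proves part 2.

### D.5 The threshold for accuracy

Suppose $dL\to0$, and fix a large constant $C_1$.

- If $|x_j|<L^{1/4}$, both $\nu_j$ and $\Pi_j$ are asymptotically $f$.
- If $x_j^2>C_1L$, both are asymptotically $\mathrm N(x_j,1)$.
- Otherwise, Proposition C.2(3) and (4) give $\|\nu_{x_j,d}-\nu_{x_j,0}\|_{TV}\to0$. The law $\nu_{x_j,0}=\bar\pi_{x_j}$ is within $o(1)$ of $\Pi_j$, by Lemma C.3 and part 2.

This proves part 3.

Now suppose $dL\to\infty$. Let $x_c\asymp\sqrt L$ solve $\mathcal O(x_c,0)=1$. For $x=x_c+u$ with $0\le u\le\sqrt L$, we have $\log\mathcal O(x,0)\asymp u\sqrt L$ and

$$
\log\frac{\mathcal O(x,d)}{\mathcal O(x,0)}=\log\{1+d(1+x^2)\}-\frac{dx^2}{2(1+d)}\le-cdL .
$$

Take $I=x_c+[c'd\sqrt L,\ 2c'd\sqrt L]$ with $c'$ small. On $I$, $\mathcal O(x,0)\to\infty$ and $\mathcal O(x,d)\to0$. The laws $f$ and $\mathrm N(x,1)$ are asymptotically singular there, so the total variation distance tends to one.

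Finally, any $\lceil L\rceil$ of the scores $x_j$ are within $O(\mu L)$ in total variation of independent normals. A score centered at the midpoint of $I$ falls in $I$ with probability at least $cL^{-1/2}$. So at least one of them does, with probability tending to one. This proves part 4. ∎
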